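\documentclass[conference,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\D}{\mathbb{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\DX}{\mathbb{D}_{\mathcal{X}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Cuts}{\mathcal{C}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\past}{\operatorname{past}}

\begin{document}

\title{The Exact Budget Threshold for Removing Adaptivity\\ from Composition in Pure Differential Privacy}
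\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The composition theorems of pure differential privacy (DP) assign the same privacy loss to independent and to adaptive composition, under every granularity notion. They also give a way to remove adaptivity: $s$ consecutive $\varepsilon$-DP steps can be merged into one $s\varepsilon$-DP mechanism. We ask whether a bounded number of cheaper mechanisms, run side by side, can replace the merged one.

We show that in the worst case they cannot. Fix $k$, $\varepsilon$, a number $r$ of rounds, a budget $\eta_j>0$ for each mechanism of round $j$, and a total variation error in $(0,1)$, and allow public randomness. If $\sum_j\lfloor\eta_j/\varepsilon\rfloor\geq k$, one mechanism per round simulates every adaptive composition of $k$ $\varepsilon$-DP mechanisms. Otherwise, compositions with $N$ outputs need $\Theta((\log N)^{1/r})$ mechanisms in the worst case. In particular, no fixed number of independent $1.99\varepsilon$-DP mechanisms can always replace two adaptive $\varepsilon$-DP ones. The result holds for unbounded and bounded DP at every $\varepsilon>0$. The lower bound uses a finite record universe that depends on $N$ and whose size we do not bound. We prove it for a tailored granularity and then apply a transfer theorem, which carries lower bounds for composition from any finite connected granularity to tabular databases.
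\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy (DP)~\cite{DMNS} lets a curator build a complex release out of simple mechanisms and bound its privacy loss in terms of theirs. The mechanisms may be run \textit{independently}, or \textit{adaptively}, with each one chosen after the earlier outputs are known.

Guerra-Balboa, Miranda-Pascual, Parra-Arnau and Strufe~\cite{GMPS} prove an independent composition (IC) theorem and an adaptive composition (AC) theorem for arbitrary data domains and \textit{granularity notions}, that is, definitions of neighboring databases. The two theorems give the same bound, from which those authors conclude that assuming independence brings no improvement. This is correct for the likelihood ratio between two given databases.

However, equal bounds do not tell us whether the two kinds of composition can disclose the same things. The AC theorem gives one way to turn an adaptive procedure into a non-adaptive one: merge its $k$ $\varepsilon$-DP steps into a single $k\varepsilon$-DP mechanism. One may hope to improve this conversion by using many independent mechanisms of smaller budget. Each of them reads the whole database and has unlimited computing power, and their total budget may far exceed $k\varepsilon$.

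We prove that the conversion cannot be improved by any amount if the number of mechanisms is to stay bounded. A round in which every mechanism has budget $\eta$ can stand in for $\lfloor\eta/\varepsilon\rfloor$ adaptive steps, and in the worst case for no more. The fractional part of the budget is lost: it accumulates neither across the mechanisms of a round nor across rounds. Table~\ref{tab:overview} lists some cases.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|}
\hline
Rounds & Budget $\eta$ of each mechanism & Mechanisms needed\\
\hline\hline
$1$ & $\eta\geq k\varepsilon$ & $1$\\
$1$ & $\eta<k\varepsilon$ & $\Theta(\log N)$\\
$k-1$ & $\eta<2\varepsilon$ & $\Theta((\log N)^{1/(k-1)})$\\
$r$ & $\eta\geq\lceil k/r\rceil\varepsilon$ & $r$\\
$r$ & $\eta<\lceil k/r\rceil\varepsilon$ & $\Theta((\log N)^{1/r})$\\
\hline
\end{tabular}
\caption{Worst-case cost of simulating an adaptive composition of $k\geq2$ $\varepsilon$-DP mechanisms with $N$ possible outputs (Theorem~\ref{th:main}). All parameters other than $N$ are fixed.}
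\label{tab:overview}
\end{table}

We make three contributions:
\begin{itemize}
\item We determine exactly which per-round budgets allow every adaptive composition of $k$ $\varepsilon$-DP mechanisms to be simulated in $r$ rounds by boundedly many mechanisms. Below this threshold, we find the worst-case number of mechanisms up to a constant factor.
\item We construct a granularity notion on which a mechanism has to spend a fixed amount of budget for every pointer it follows, although it sees all the pointers.
\item We prove a transfer theorem from finite connected granularities to tabular databases over a large finite universe. It preserves the rounds, the number of mechanisms and their budgets. With it, our lower bound holds for unbounded and bounded DP at every $\varepsilon$.
\end{itemize}

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:threshold} states the threshold theorem and its upper bounds. The lower bound is given for the new granularity in Section~\ref{sec:pointer} and for tabular databases in Section~\ref{sec:tabular}. Section~\ref{sec:conclusions} concludes. The proofs are collected in the appendix.

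\paragraph*{Related Work}
Kairouz, Oh and Viswanath~\cite{KOV} show that the optimal $(\varepsilon,\delta)$ guarantee for adaptive composition is attained by independent mechanisms. Dong, Durfee and Rogers~\cite{DDR} find a gap between the two guarantees for the narrower class of bounded-range mechanisms. Both works compare two databases at a time, which cannot give our separation (see Example~\ref{ex:two}). Bun, Steinke and Ullman~\cite{BSU} separate offline, online and adaptive query answering, where the adaptivity belongs to the analyst who picks the queries.

Interaction is known to help in the local model~\cite{KLNRS}, and Joseph, Mao and Roth~\cite{JMR} obtain local separations from pointer chasing~\cite{NW}. Our hard task is also pointer chasing. Their arguments use that a randomizer sees a single record, whereas our mechanisms see everything.

Steinke~\cite{Ste} asks whether private selection can be assembled from Gaussian queries, and Leeman and Manurangsi~\cite{LM} do so with nearly optimal error. Asi et al.~\cite{AFNNTZ} also study selection through restricted interfaces. We restrict only the budget of each mechanism. We know of no published lower bound that grows with $N$ for replacing a fixed number of adaptive mechanisms by arbitrary independent ones. Borrowed techniques are credited where they are used.

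\section{Preliminaries}\label{sec:prelim}

Table~\ref{tab:notation} lists the recurring symbols.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|}
\hline
Symbol & Meaning\\
\hline\hline
$\D$, $\G$ & Database class and granularity notion\\
$\X$, $\DX$ & Record universe and the class of finite multisets over it\\
$\U$, $\B$ & Unbounded and bounded granularity\\
$k$, $\varepsilon$ & Number and budget of the adaptive steps\\
$N$ & Number of possible outputs of the composed mechanism\\
$r$, $w_j$, $\eta_j$ & Rounds, widths and budgets of a simulating scheme\\
$\beta$ & Simulation error in total variation\\
$[m]$ & $\{1,\dots,m\}$\\
\hline
\end{tabular}
\caption{Notation.}
\label{tab:notation}
\end{table}

\subsection{Granularity Notions and Composition}

A \textit{granularity notion} $\G$ is a symmetric neighborhood relation on a database class $\D$. A mechanism $\M$ is \textit{$\G$ $\varepsilon$-DP} if $\Prob\{\M(D)\in S\}\leq\e^{\varepsilon}\Prob\{\M(D')\in S\}$ for all neighbors $D,D'$ and all measurable $S$. On $\DX$, \textit{unbounded} neighbors differ by adding or removing a record, and \textit{bounded} neighbors by replacing one. Unbounded $\varepsilon$-DP implies bounded $2\varepsilon$-DP. All output spaces are standard Borel, and mechanisms are measurable in their auxiliary inputs.

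We use the following case of the AC theorem. The IC theorem gives the same bound for mechanisms that ignore each other's outputs.

\begin{theorem}[AC theorem for a fixed granularity~\cite{GMPS}]\label{th:AC}
Run $\M_1,\dots,\M_k$ in order, each receiving the earlier outputs. If $\M_i$ is $\G$ $\varepsilon_i$-DP for every value of those outputs, then the tuple of all outputs is $\G$ $(\sum_i\varepsilon_i)$-DP.
\end{theorem}

The next definition interpolates between independent and adaptive composition.

\begin{definition}[Scheme and simulation]\label{def:scheme}
An \textit{$r$-round scheme} with \textit{widths} $w_1,\dots,w_r\geq1$ and \textit{budgets} $\eta_1,\dots,\eta_r$ first draws a public random element, the \textit{coin}, independently of the database. In round $j$ it runs $w_j$ mechanisms with independent internal randomness. Each receives the database, the coin and the outputs of the earlier rounds, and is $\G$ $\eta_j$-DP for every value of the last two. The result is a function of the coin and all outputs. The \textit{size} of the scheme is $\sum_jw_j$.

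A scheme $\A$ \textit{$\beta$-simulates} $\M$ if $\A(D)$ and $\M(D)$ are within total variation distance $\beta$ for all $D\in\D$.
\end{definition}

Thus a one-round scheme is an independent composition with shared public randomness and post-processing.

\subsection{Mathematical Tools}

\begin{theorem}[Expanders~\cite{Fri}]\label{th:friedman}
For every even $\Delta\geq10$ and all large $m$, there is a $\Delta$-regular multigraph on $[m]$ whose random-walk operator has norm at most $3/\sqrt\Delta$ on functions of mean zero.
\end{theorem}

A real function of finitely many independent finite-valued variables has an orthogonal \textit{Efron--Stein decomposition} $\phi=\sum_S\phi_S$~\cite[Ch.~8]{OD}. Here $\phi_S$ depends only on the variables in $S$ and has mean zero in each of them. We say that $\phi$ has \textit{degree at most $s$} if $\phi_S=0$ whenever $|S|>s$.

For a finite set $J$, a random array indexed by $\mathbb N^J$ is \textit{separately exchangeable} if its law is unchanged when a separate permutation is applied to each index coordinate.

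\begin{theorem}[Aldous--Hoover; see {\cite[Ch.~7]{Kal}}]\label{th:AH}
A separately exchangeable array with values in a compact metric space has the law of
\[
\Big(g\big((\alpha_{S,a|_S})_{S\subseteq J}\big)\Big)_{a\in\mathbb N^J}
\]
for some measurable $g$, where the $\alpha_{S,b}$, for $S\subseteq J$ and $b\in\mathbb N^S$, are independent and uniform on $[0,1]$.
\end{theorem}

\section{The Threshold Theorem}\label{sec:threshold}

\begin{theorem}[Threshold for removing adaptivity]\label{th:main}
Fix $\G\in\{\U,\B\}$, integers $k,r\geq1$, budgets $\varepsilon,\eta_1,\dots,\eta_r>0$, and $\beta\in(0,1)$. Let $w^*(N)$ be the least integer with the following property. For every finite $\X$, every adaptive composition of $k$ $\G$ $\varepsilon$-DP mechanisms on $\DX$ with at most $N$ possible outputs is $\beta$-simulated by an $r$-round scheme with budgets $\eta_1,\dots,\eta_r$ and size at most $w^*(N)$. Then, as $N\to\infty$,
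\[
w^*(N)=
\begin{cases}
r & \text{if }\sum_{j=1}^r\lfloor\eta_j/\varepsilon\rfloor\geq k,\\[2pt]
\Theta\big((\ln N)^{1/r}\big) & \text{otherwise.}
\end{cases}
\]
The implied constants depend on the fixed parameters.
\end{theorem}

The first case is the AC theorem applied to blocks of consecutive steps. Our main result is the lower bound in the second case. It has to involve many databases at once:

\begin{example}[Two databases do not suffice]\label{ex:two}
Let $\D$ consist of two neighboring databases. For any $\eta>0$, a number of independent $\eta$-DP randomized responses that depends only on $\eta$ and $\beta$ identifies the database with probability $1-\beta$. Post-processing then $\beta$-simulates any mechanism.
\end{example}

The upper bound in the second case holds for every granularity. Its proof represents the output by a race of exponential clocks, as in~\cite{LE}, and locates the winner with exponential mechanisms~\cite{MT}. The idea of thinning the candidates to widen the winner's lead is taken from Leeman and Manurangsi~\cite{LM}.

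\begin{proposition}[Simulation with small budgets]\label{prop:upper}
Fix $\varepsilon',\eta>0$, $\beta\in(0,1)$ and $r\geq1$. Over any database class and granularity, every $\varepsilon'$-DP mechanism with at most $N\geq2$ outputs is $\beta$-simulated by an $r$-round scheme with all budgets $\eta$ and size $O((\ln N)^{1/r})$.
\end{proposition}

\section{A Granularity Notion That Forces Adaptivity}\label{sec:pointer}

\subsection{The Pointer Granularity}

Let $H$ be a multigraph on $[m]$ given by Theorem~\ref{th:friedman}, and put $h=\ln(\Delta/9)$, so that $3/\sqrt\Delta=\e^{-h/2}$. Let $\T$ be the tree of strings over $[m]$ of length less than $k$, and let $\T_u$ be the set of nodes with prefix $u$.

\begin{definition}[Pointer granularity]
A database is a labeling $x\in[m]^\T$. Two distinct databases $x,x'$ are neighbors if, at every node $u$, the labels $x_u$ and $x'_u$ are equal or adjacent in $H$. The \textit{path} of $x$ starts at the empty string $\pi_0(x)$, and $\pi_{s+1}(x)$ is obtained by appending to $\pi_s(x)$ the label of the node $\pi_s(x)$.
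\end{definition}

The neighbor graph is finite and connected. The secret is the complete path $\pi_k(x)\in[m]^k$, which an adaptive composition can read one label at a time.

\begin{proposition}[Following the path]\label{prop:follow}
For $\zeta\in(0,1)$, an adaptive composition of $k$ mechanisms, each $\ln(\Delta/\zeta)$-DP with outputs in $[m]$, outputs $\pi_k(x)$ with probability at least $1-k\zeta$ on every $x$.
\end{proposition}

Each pointer therefore costs $h+\ln(9/\zeta)$, which is $(1+o(1))h$ for large $\Delta$.

\subsection{What One Mechanism Can Learn}

Databases are now uniformly distributed, and $\|\cdot\|$ is the $L^2$ norm for this distribution. For $0\leq s<k$, let $R_sf(x)$ be the average of $f$ when all labels in $\T_{\pi_s(x)}$ are resampled. The node $\pi_s(x)$ does not depend on these labels. Hence $R_s$ is the conditional expectation given $\pi_s(x)$ and the labels outside its subtree.

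It takes $s$ labels to locate that subtree and one more to look inside it, so a function of degree $s$ should hardly notice the resampling. Similar reasoning underlies the polynomial and compressed-oracle methods of quantum query complexity~\cite{BBCMW,Zha}.

\begin{lemma}[Low-degree functions]\label{lem:degree}
If $0\leq s<k$ and $\phi$ has degree at most $s$, then $\|\phi-R_s\phi\|\leq s\,m^{-1/2}\|\phi\|$.
\end{lemma}

We apply this to the square root of a likelihood. Under a step of the random walk, $\eta$-DP lets this function shrink pointwise by a factor of at most $\e^{\eta/2}$. Its part of degree above $s$, in contrast, shrinks in norm by a factor of at least $\e^{(s+1)h/2}$.

\begin{lemma}[One mechanism]\label{lem:one}
Let $0\leq s<k$, and let $\M$ be $\eta$-DP for the pointer granularity with $\eta\leq(s+1)h-1$. Let $p(y\mid x)$ be its output density, and put $\bar p(y\mid\cdot)=R_s\,p(y\mid\cdot)$. If $X$ is uniform and $Y$ is drawn from $\M(X)$, then
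\[
\Prob\big\{p(Y\mid X)>\e^{(s+1)ht}\,\bar p(Y\mid X)\big\}\leq9\e^{-t}
\]
for every integer $t\geq0$ with $s^2\e^{(s+1)ht}\leq m$.
\end{lemma}

The output thus says little about the whole subtree at depth $s$, even to an observer who knows all other labels. This strong form lets us combine the bound over mechanisms and rounds.

\begin{theorem}[Lower bound for the pointer granularity]\label{th:pointer}
Let $s_1,\dots,s_r\geq0$ be integers with $\sum_js_j<k$, and let $\zeta\in(0,1)$. Let $m$ be large enough in terms of $k$, $h$ and $\zeta$. Suppose that an $r$-round scheme $\A$ for the pointer granularity has budgets $\eta_j\leq(s_j+1)h-1$ and
\[
w_1\cdots w_r\leq\tfrac1{10}\,(1+rkh/\zeta)^{-r}\ln m.
\]
Then $\Prob\{\A(X)=\pi_k(X)\}\leq2\zeta$ for uniform $X$.
\end{theorem}

\section{Extending to Unbounded and Bounded DP}\label{sec:tabular}

\subsection{The Transfer Theorem}

We identify a granularity on a finite class with its neighbor graph $\Gamma=(V,E)$. We encode each $v\in V$ by a random word in the \textit{Hamming space} $[q]^E$, where neighbors differ in one coordinate.

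The difficulty is that all mechanisms of a scheme read the same random word. Their outputs are then not independent given $v$, and they might exploit this shared secret. The next theorem gives an encoding for which it is of no use. The last step of its proof follows the derivation of representations for relatively exchangeable structures by Crane and Towsner~\cite{CT} and Ackerman~\cite{Ack}.

\begin{theorem}[Transfer theorem]\label{th:transfer}
Let $\Gamma=(V,E)$ be a finite connected graph with $|V|\geq2$. For all large $q$, one can choose nonempty sets $\Omega_v\subseteq[q]^E$, $v\in V$, with the following properties.
\begin{enumerate}
\item[(i)] If $z\in\Omega_v$ and $z'\in\Omega_{v'}$, then $\{e\mid z_e\neq z'_e\}$ contains the edges of a path from $v$ to $v'$.
\item[(ii)] Fix widths, budgets, a finite set of results and $\zeta>0$, and let $q$ be large enough in terms of these and $\Gamma$. For every scheme $\A$ on $[q]^E$ with these parameters, there is a scheme $\A'$ on $\Gamma$ with the same parameters such that, for all $v$, the laws of $\A'(v)$ and $\A(Z_v)$ are within total variation distance $\zeta$. Here $Z_v$ is uniform on $\Omega_v$.
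\end{enumerate}
\end{theorem}

\subsection{Extending Mechanisms to the Whole Domain}

Let $\X=E\times[q]$, and let $D(z)\in\DX$ contain $B$ copies of the record $(e,z_e)$ for each $e\in E$. The adaptive steps have to be private on all of $\DX$, including databases that encode nothing. The general extension theorem of Borgs, Chayes, Smith and Zadik~\cite{BCSZ} doubles the budget, which would move the threshold. We use a distance-discounted envelope of the output probabilities, of the kind found in~\cite{BCSZ,Fit}. Property (i) bounds its total mass, so we avoid the normalization that causes the doubling.

\begin{proposition}[Extension]\label{prop:extend}
Let nonempty sets $\Omega_v$ satisfy (i), and let $A,B$ be positive integers with $2B>3A$. Let $\M$ be $\varepsilon_\Gamma$-DP on $\Gamma$ with finitely many outputs, and let
\[
\varepsilon\geq\frac{\varepsilon_\Gamma}{2B-3A}+\frac{\ln3}{A}.
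\]
Then there is an unbounded $\varepsilon$-DP mechanism on $\DX$, with one additional output $\bot$, that behaves as follows on $D(z)$ for $z\in\Omega_v$: it outputs $\bot$ with probability $\frac12\e^{-\varepsilon A}$ and otherwise runs $\M(v)$.
\end{proposition}

Changing one coordinate of $z$ takes $2B$ additions and removals, and the required budget is close to $\varepsilon_\Gamma/(2B)$ when $\varepsilon A$ and $B/A$ are large. The threshold therefore survives the encoding.

\begin{theorem}[Lower bound for tabular databases]\label{th:lower}
Fix $\G\in\{\U,\B\}$, $\zeta_0\in(0,1)$, integers $k,r\geq1$, and $\varepsilon,\eta_1,\dots,\eta_r>0$ with $\sum_j\lfloor\eta_j/\varepsilon\rfloor<k$. There is $c>0$ such that, for all large $N$, there are a finite $\X$, a random database $D\in\DX$ and a function $\sigma$ with these properties:
\begin{enumerate}
\item[(a)] Some adaptive composition of $k$ $\G$ $\varepsilon$-DP mechanisms on $\DX$, with at most $N$ possible outputs, outputs $\sigma(D)$ with probability at least $1-\zeta_0$.
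\item[(b)] Every $r$-round scheme with budgets $\eta_1,\dots,\eta_r$ and $w_1\cdots w_r\leq c\ln N$ outputs $\sigma(D)$ with probability at most $\zeta_0$.
\end{enumerate}
\end{theorem}

\begin{example}[Two adaptive steps against a million independent ones]
There are a distribution of tabular databases and a secret that two adaptive unbounded $1$-DP mechanisms disclose with probability at least $0.99$. No choice of $10^6$ independent unbounded $1.99$-DP mechanisms lets an attacker guess this secret with probability above $0.01$. The AC theorem bounds the loss of the first release by $2$, while the IC theorem bounds that of the second by $1.99\cdot10^6$.
\end{example}

\section{Conclusions}\label{sec:conclusions}

Independent and adaptive composition obey the same privacy bound, yet two adaptive steps can disclose what any fixed number of independent ones cannot. In the worst case, merging consecutive steps by the AC theorem already attains the smallest budgets at which boundedly many mechanisms can do the work in fewer rounds. General granularities also prove useful for studying the standard ones, since a lower bound for schemes on any finite connected neighbor graph carries over to tabular databases.

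\paragraph*{Future work}
Our hard databases are very large, and the transfer theorem is proved by compactness, so it gives no bound on $|\X|$. We do not know whether the threshold is the same for a fixed record universe. We also leave open the thresholds for adaptive steps with unequal budgets, and for approximate, zero-concentrated and Gaussian DP.

\appendices
\section{List of Proofs}

\subsection*{Proofs of Section~\ref{sec:threshold}: The Threshold Theorem}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose $\sum_j\lfloor\eta_j/\varepsilon\rfloor\geq k$. Split the $k$ steps into $r$ consecutive blocks, possibly empty, the $j$th having at most $\lfloor\eta_j/\varepsilon\rfloor$ steps. By Theorem~\ref{th:AC}, block $j$ is a single $\eta_j$-DP mechanism for every value of the earlier outputs. This gives an exact simulation of size $r$.

Otherwise, the upper bound is Proposition~\ref{prop:upper} with $\varepsilon'=k\varepsilon$ and $\eta=\min_j\eta_j$. For the lower bound, apply Theorem~\ref{th:lower} with $\zeta_0=(1-\beta)/3$. A scheme that $\beta$-simulates the composition in (a) outputs $\sigma(D)$ with probability at least $1-\zeta_0-\beta=2\zeta_0$. By (b), $w_1\cdots w_r>c\ln N$, and hence $\sum_jw_j\geq r(c\ln N)^{1/r}$.
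\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
After adding outputs of probability zero, we may assume that the outputs of the given mechanism $\M$ are the strings in $\{0,1\}^\ell$, where $\ell=O(\ln N)$ exceeds any required constant. Give $\iota=(a,y)\in\{0,1\}^\ell\times\{0,1\}^\ell$ the weight $\mu_\iota=2^{-\ell}\,\Prob\{\M(D)=y\}$. The coin consists of independent standard exponential variables $\omega_\iota$. Put $T_\iota=\omega_\iota/\mu_\iota\in(0,\infty]$ and $T(Q)=\min_{\iota\in Q}T_\iota$.

Let $\iota^*$ attain the overall minimum $T^*$. Then $\iota^*$ has law $\mu$, and $T^*$ is an independent standard exponential. Given both, the other differences $T_\iota-T^*$ are independent exponentials of rates $\mu_\iota$. The second half of $\iota^*$ has the law of $\M(D)$, so it suffices to recover $\iota^*$ with probability $1-\beta$.

Let $\theta=\min\{1/2,\eta/(2\varepsilon')\}$. A \textit{query} takes disjoint sets $Q_1,Q_2,\dots$ and outputs $i$ with probability proportional to $T(Q_i)^{-\theta}$, or a fixed value if all these numbers vanish. For a fixed coin, each $T(Q_i)$ changes by a factor of at most $\e^{\varepsilon'}$ between neighbors. So a query is $\eta$-DP. Let $w=\lceil8(2\ell)^{1/r}/\theta\rceil$.

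\textit{First round.} Put $\kappa=\beta/3$. With probability at least $1/(1+\kappa)\geq1-\kappa$, all other times are at least $(1+\kappa)T^*$. For such a coin, a query on a partition into two sets picks the set containing $\iota^*$ with probability at least
\[
\frac1{1+(1+\kappa)^{-\theta}}=:\frac12+\xi,\qquad\xi>0.
\]
Encode the first $\min\{w,2\ell\}$ bits of $\iota$ by a binary code of length $Kw$ and relative distance at least $1/4$. Such a code exists for every large constant $K$ by the Gilbert--Varshamov bound. Query each code bit and decode to the nearest codeword. By Hoeffding's inequality, applied on the positions where a wrong codeword differs from the right one, the error probability is at most $2^w\e^{-\xi^2Kw/2}$. This is at most $\beta/3$ for large $K$.

\textit{Later rounds.} Suppose that the first $u$ bits of $\iota^*$ are known, with $w\leq u<2\ell$. The strings with this prefix have total weight at most $2^{-u/2}$. Partition them according to a further block of at most $\lfloor\theta u/4\rfloor$ bits. The query on this partition errs with probability at most
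\[
\Ex\sum_{i:\,\iota^*\notin Q_i}\Big(\frac{T^*}{T(Q_i)-T^*}\Big)^{\theta}
\leq\frac{\pi\theta}{\sin\pi\theta}\;2^{\theta u/4}\,2^{-\theta u/2}
\leq2\cdot2^{-\theta w/4}.
\]
Here we used that the ratio of two independent standard exponentials has $\theta$th moment $\pi\theta/\sin\pi\theta$.

Each round queries the next $w$ blocks. Since $\lfloor\theta u/4\rfloor\geq\theta u/8$, this multiplies $u$ by at least $(2\ell)^{1/r}$ or completes the string. After $r$ rounds all bits are known. A first error occurs in a later round with probability at most $2rw2^{-\theta w/4}$, which is at most $\beta/3$ for large $\ell$. The size is $O(w)$.
\end{proof}

\subsection*{Proofs of Section~\ref{sec:pointer}: A Granularity Notion That Forces Adaptivity}

\begin{proof}[Proof of Proposition~\ref{prop:follow}]
Start a random walk on $H$ at $a$, and stop it with probability $1-\zeta$ before each step. Let $p_a$ be the law of its endpoint. Then $p_a(a)\geq1-\zeta$, and conditioning on the first step gives $p_a\geq(\zeta/\Delta)p_{a'}$ for adjacent $a,a'$. Given the string $u$ of earlier outputs, the next mechanism samples from $p_{x_u}$. It is $\ln(\Delta/\zeta)$-DP, and a union bound finishes the proof.
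\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:degree}]
For $s=0$ the function is constant, so let $s\geq1$. For $u\in[m]^s$, let $\phi_u$ be the sum of the $\phi_S$ with $S\cap\T_u\neq\varnothing$. On the event $\{\pi_s=u\}$ we have $\phi-R_s\phi=\phi_u$.

A set $S$ that contributes to $\phi_u$ has at most $s-1$ nodes outside $\T_u$, so it misses one of the $s$ proper prefixes of $u$. Grouping by the first missing prefix gives an orthogonal decomposition $\phi_u=\sum_{l=0}^{s-1}\phi_{u,l}$, where $\phi_{u,l}$ does not depend on the label of the prefix of length $l$. The event $\{\pi_s=u\}$ prescribes that label, so
\[
\|\one_{\{\pi_s=u\}}\phi_{u,l}\|^2\leq\|\phi_{u,l}\|^2/m.
\]
By Cauchy--Schwarz, $\|\one_{\{\pi_s=u\}}\phi_u\|^2\leq(s/m)\|\phi_u\|^2$. Each $S$ meets at most $s$ of the disjoint subtrees $\T_u$, so $\sum_u\|\phi_u\|^2\leq s\|\phi\|^2$. Summing over $u$ gives $\|\phi-R_s\phi\|^2\leq(s^2/m)\|\phi\|^2$.
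\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
The domain is finite, so we can choose densities with respect to a common measure such that the privacy inequalities hold for every $y$. Put $M=\e^{(s+1)ht}$. Fix $y$, and let
\[
f=\sqrt{p(y\mid\cdot)},\qquad F=\{x\mid p(y\mid x)>M\bar p(y\mid x)\}.
\]
Markov's inequality for the conditional expectation $R_s$ gives $R_s\one_F\leq1/M$.

Let $W$ be the Markov operator that moves every label independently by one step in $H$. It takes a database to itself or to a neighbor, so privacy gives $f\leq\e^{\eta t/2}W^tf$ pointwise.

The operator $W$ preserves each Efron--Stein subspace and has norm at most $\e^{-h|S|/2}$ on the one indexed by $S$. Hence $W^tf=\phi+\psi$, where $\phi$ has degree at most $s$, $\|\phi\|\leq\|f\|$ and $\|\psi\|\leq M^{-1/2}\|f\|$. Moreover,
\[
\|\one_FR_s\phi\|^2=\Ex\big[(R_s\one_F)(R_s\phi)^2\big]\leq\|f\|^2/M.
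\]
Lemma~\ref{lem:degree} and $s^2M\leq m$ give $\|\phi-R_s\phi\|\leq M^{-1/2}\|f\|$. Therefore
\[
\|\one_Ff\|\leq\e^{\eta t/2}\big(\|\one_FR_s\phi\|+\|\phi-R_s\phi\|+\|\psi\|\big)\leq3\,\e^{\eta t/2}M^{-1/2}\|f\|.
\]
Square and integrate over $y$. The left side becomes the probability in the statement, and $\|f\|^2$ integrates to $1$. Finally, $\e^{\eta t}/M\leq\e^{-t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pointer}]
Put $d_0=0$ and $d_j=s_1+\dots+s_j$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by $\pi_{d_j}(X)$ and the labels outside its subtree. These $\sigma$-algebras increase with $j$, and $\mathcal F_0$ is trivial.

For a mechanism of round $j$, let $p$ be its density given the coin and the earlier rounds. Put $\bar p=R_{d_j}p$, and let $Z=\max\{0,\ln(p/\bar p)\}$, evaluated at its output and at $X$. Note that $\bar p$ is a probability density and is $\mathcal F_j$-measurable as a function of the database.

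Let $\mathbb Q_j$ be the law of the experiment in which the mechanisms of rounds $1,\dots,j$ use $\bar p$ instead of $p$. Under $\mathbb Q_j$ the following holds:
\begin{quote}
$(*)$ Given $\mathcal F_j$, the coin and the outputs of rounds $1,\dots,j$, the labels in the subtree of $\pi_{d_j}(X)$ are independent and uniform.
\end{quote}

Define $b_0=0$ and $b_j=b_{j-1}+(rkhw_j/\zeta)(b_{j-1}+5)$. Then
\[
b_r\leq5\prod_j(1+rkhw_j/\zeta)\leq\tfrac12\ln m.
\]
Let $T=\lfloor\ln(m/k^2)/(kh)\rfloor$. For large $m$ we have $khT>\frac12\ln m\geq b_r$. Let $\mathcal E_j$ be the event that, for every $i\leq j$, the values $Z$ of round $i$ sum to at most $b_i-b_{i-1}$. Comparing densities gives, for every event $F$,
\begin{equation}\label{eq:dominate}
\Prob(F\cap\mathcal E_j)\leq\e^{b_j}\,\mathbb Q_j(F).
\end{equation}

Consider a mechanism of round $j$ under $\mathbb Q_{j-1}$, and condition as in $(*)$ for $j-1$. As a function of the remaining labels, it is $\eta_j$-DP for the pointer granularity of depth $k-d_{j-1}>s_j$. On this subtree, $R_{d_j}$ acts as $R_{s_j}$. Since $s_j+1\leq k$, Lemma~\ref{lem:one} and \eqref{eq:dominate} give
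\[
\Prob\big(\{Z>kht\}\cap\mathcal E_{j-1}\big)\leq9\e^{b_{j-1}-t}\qquad\text{for }t=0,1,\dots,T.
\]
It follows that
\[
\Ex\big[\one_{\mathcal E_{j-1}}\min\{Z,khT\}\big]\leq kh\sum_{t\geq0}\min\{1,9\e^{b_{j-1}-t}\}\leq kh(b_{j-1}+5).
\]
On $\mathcal E_{j-1}\setminus\mathcal E_j$, the truncated values of round $j$ still sum to more than $b_j-b_{j-1}$, because $b_j-b_{j-1}<khT$. Markov's inequality gives $\Prob(\mathcal E_{j-1}\setminus\mathcal E_j)\leq\zeta/r$, and so $\Prob(\mathcal E_r)\geq1-\zeta$.

Since $d_r<k$, the string $\pi_k(X)$ contains the label of $\pi_{d_r}(X)$. By $(*)$, the scheme guesses this label with probability at most $1/m$ under $\mathbb Q_r$. By \eqref{eq:dominate}, its success probability is at most $\zeta+\e^{b_r}/m\leq\zeta+m^{-1/2}\leq2\zeta$.
\end{proof}

\subsection*{Proofs of Section~\ref{sec:tabular}: Extending to Unbounded and Bounded DP}

\begin{proof}[Proof of Theorem~\ref{th:transfer}]
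\textit{Step 1: the encoding.}
Fix a root of $\Gamma$. For each nonempty $U\subseteq V$ that avoids the root, consider the cut $C\subseteq E$ of edges leaving $U$. As $\Gamma$ is connected, $C$ is nonempty and determines $U$. Let $\Cuts$ be the family of these cuts, and put $\tau_C(v)=\one_{\{v\in U\}}$. Given functions $\chi_C\colon[q]^C\to\{0,1\}$, define
\[
\Omega_v=\{z\in[q]^E\mid\chi_C(z|_C)=\tau_C(v)\text{ for all }C\in\Cuts\}.
\]
Suppose that the edges on which $z\in\Omega_v$ and $z'\in\Omega_{v'}$ differ do not connect $v$ to $v'$. Then some $C\in\Cuts$ separates $v$ from $v'$ and contains none of these edges. This gives $z|_C=z'|_C$ and $\tau_C(v)\neq\tau_C(v')$, a contradiction. So (i) holds.

We choose the $\chi_C$, for each $q$, with the following property. If $\xi_{e,a}$, for $e\in E$ and $a\in\mathbb N$, are independent and uniform in $[q]$, then the bits
\begin{equation}\label{eq:bits}
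\chi_C\big((\xi_{e,a_e})_{e\in C}\big),\qquad C\in\Cuts,\ a\in\mathbb N^C,
\end{equation}
converge in law to independent fair bits as $q\to\infty$.

To see that this is possible, pick the functions uniformly at random. Fix a pattern of values for $p$ of the bits, and let $\rho$ be its probability over the $\xi_{e,a}$. The sampled symbols involved are distinct except with probability $O(1/q)$, so $\Ex\rho=2^{-p}+O(1/q)$ and $\Ex\rho^2=4^{-p}+O(1/q)$. Chebyshev's inequality and a diagonal choice over the countably many patterns give the functions. In particular, $|\Omega_v|/q^{|E|}\to2^{-|\Cuts|}$, so the sets are nonempty for large $q$.

Now suppose that (ii) fails for infinitely many $q$, as witnessed by schemes $\A_q$ with the same parameters. We construct a scheme on $\Gamma$ to which a subsequence converges.

\textit{Step 2: likelihood ratios.}
Let $I$ index the mechanisms, and let the additional index $0$ stand for the coin. For $i\in I$, write $\eta(i)$ for its budget and $\past(i)$ for the set consisting of $0$ and the mechanisms of earlier rounds.

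Fix a word $z^*$, and generate a run of $\A_q$ on $z^*$ from independent uniform seeds $\omega_i\in[0,1]$, one for each $i\in I\cup\{0\}$. Let $O(\omega)$ be the result. Let $L_i(z,\omega)$ be the likelihood ratio of $z$ to $z^*$ for mechanism $i$, at the history and output so generated. It depends only on $z$ and the seeds indexed by $\past(i)\cup\{i\}$. Almost surely,
\[
|\ln L_i|\leq\eta(i)|E|,\qquad\int L_i\,\mathrm d\omega_i=1,\qquad L_i(z,\omega)\leq\e^{\eta(i)}L_i(z',\omega)\ \text{ for neighbors }z,z'.
\]
Moreover,
\begin{equation}\label{eq:law}
\Prob\{\A_q(z)=o\}=\Ex_\omega\Big[\one_{\{O=o\}}\prod_{i\in I}L_i(z,\omega)\Big].
\end{equation}

\textit{Step 3: the limit.}
Let $J$ be the disjoint union of $E$, $I$ and $\{0\}$. Extend the family $\xi_{e,a}$ by independent uniform seeds $\xi_{i,a}$ for $i\in I\cup\{0\}$. For $a\in\mathbb N^J$, evaluate the tuple $((\chi_C)_C,(L_i)_i,O)$ at $(z,\omega)=(\xi_{j,a_j})_{j\in J}$.

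This gives a separately exchangeable array with values in a compact metric space that does not depend on $q$. Along a subsequence the arrays converge in law, and the limit is separately exchangeable. Let $g$ represent it as in Theorem~\ref{th:AH}. From now on, $\chi_C$, $L_i$ and $O$ denote the components of $g$. They are functions of a uniform $\alpha=(\alpha_S)_{S\subseteq J}$.

Two entries whose indices differ only in coordinate $j$ share the variables $\alpha_S$ with $j\notin S$, while their other variables are independent. This yields four properties, each valid almost everywhere.
\begin{enumerate}
\item[(a)] \textit{$\chi_C$ depends only on the $\alpha_S$ with $S\subseteq C$, $L_i$ only on those with $S\subseteq E\cup\past(i)\cup\{i\}$, and $O$ only on those with $S\subseteq I\cup\{0\}$.}

If a component ignores coordinate $j$ before the limit, it agrees on two such entries. This condition is closed, so it holds in the limit. The component then equals its average over the $\alpha_S$ with $j\in S$.

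\item[(b)] \textit{For $i\in I$ and $e\in E$, there is a function $\ell_{i,e}$ of $(\alpha_S)_{S\not\ni e}$ with $\ell_{i,e}\leq L_i\leq\e^{\eta(i)}\ell_{i,e}$.}

The privacy inequality between two entries that differ in coordinate $e$ is also a closed condition. Take for $\ell_{i,e}$ the essential infimum of $L_i$ over the $\alpha_S$ with $e\in S$.

\item[(c)] \textit{The average $\bar L_i$ of $L_i$ over $(\alpha_S)_{S\ni i}$ is $1$.}

For two entries that differ in coordinate $i$, we have $\Ex[(L_i-1)(L_i'-1)]=0$ for every $q$. In the limit, this expectation equals $\Ex[(\bar L_i-1)^2]$.

\item[(d)] \textit{The average of $\chi_C$ over $\alpha_C$ is $1/2$.}

By the choice of the bits \eqref{eq:bits}, the signs $(-1)^{\chi_C}$ indexed by $[p]^C$ are independent and fair in the limit. Call a subset of $[p]^C$ a cylinder intersection if it has the form $\bigcap_{e\in C}F_e$, where membership in $F_e$ ignores coordinate $e$. There are at most $2^{|C|p^{|C|-1}}$ of these. By Hoeffding's inequality and a union bound, the largest absolute sum of signs over such a set has expectation $o(p^{|C|})$.

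For each $e\in C$, let $f_e$ be an indicator function of the variables $\alpha_S$ with $S\subseteq C\setminus\{e\}$. The indices at which all $f_e$ equal $1$ form a random cylinder intersection. The sum of signs over it has expectation $p^{|C|}\,\Ex[(-1)^{\chi_C}\prod_ef_e]$. Letting $p\to\infty$ gives $\Ex[(-1)^{\chi_C}\prod_ef_e]=0$. The events $\{\prod_ef_e=1\}$ are closed under intersection and generate the $\sigma$-algebra of $(\alpha_S)_{S\subsetneq C}$, which proves (d).
\end{enumerate}

\textit{Step 4: a scheme on $\Gamma$.}
Let $\gamma=(\gamma_S)_{S\subseteq J}$ be uniform. For $v\in V$, define $\alpha^v(\gamma)$ by induction on $|S|$. If $S\notin\Cuts$, put $\alpha^v_S=\gamma_S$. If $S=C\in\Cuts$, fix the variables already defined for the proper subsets of $C$. Let $\alpha^v_C$ be the $\gamma_C$-quantile of the uniform distribution on $\{\alpha_C\mid\chi_C=\tau_C(v)\}$.

By (d), $\alpha^v$ has density
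\[
2^{|\Cuts|}\prod_{C\in\Cuts}\one_{\{\chi_C=\tau_C(v)\}}.
\]
In particular, (a)--(c) hold almost surely at $\alpha^v$. Put $L_i^v(\gamma)=L_i(\alpha^v(\gamma))$.

The variable $\alpha^v_S$ depends on $v$ only through the $\tau_C(v)$ with $C\subseteq S$. If $e=vv'$ is an edge, then $\tau_C(v)=\tau_C(v')$ for all $C\not\ni e$. Hence $\alpha^v_S=\alpha^{v'}_S$ for all $S\not\ni e$, and (b) gives
\begin{equation}\label{eq:private}
L_i^v\leq\e^{\eta(i)}L_i^{v'}\qquad\text{almost everywhere.}
\end{equation}

Let $\mathcal S_i=\{S\mid i\in S\subseteq E\cup\past(i)\cup\{i\}\}$. These families are disjoint, since two mechanisms cannot each precede the other. Define $\A'$ as follows. Its coin consists of the $\gamma_S$ with $S$ in none of the $\mathcal S_i$. On input $v$, mechanism $i$ outputs $(\gamma_S)_{S\in\mathcal S_i}$ with density $L_i^v$.

By (a), this density involves only that output, the coin and the outputs of earlier rounds. It integrates to $1$ by (c), and it is $\eta(i)$-DP by \eqref{eq:private}. On the null set of histories where either statement fails, we use the density $1$ for all $v$. The result of $\A'$ is $O(\gamma)$. This equals $O(\alpha^v(\gamma))$ by (a), because no subset of $I\cup\{0\}$ lies in $\Cuts$.

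Thus $\A'$ has the required parameters, and
\[
\Prob\{\A'(v)=o\}=\Ex_\gamma\Big[\one_{\{O=o\}}\prod_iL_i^v\Big]
=2^{|\Cuts|}\,\Ex_\alpha\Big[\one_{\{O=o\}}\prod_C\one_{\{\chi_C=\tau_C(v)\}}\prod_iL_i\Big].
\]
The last integrand is a bounded continuous function of one array entry. By \eqref{eq:law} and $|\Omega_v|/q^{|E|}\to2^{-|\Cuts|}$, the right side is the limit of $\Prob\{\A_q(Z_v)=o\}$ along the subsequence. There are finitely many pairs $(v,o)$, so this contradicts the choice of the $\A_q$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:extend}]
Write $p_v$ for the law of $\M(v)$ and $d(D,z)=|D\triangle D(z)|$. Let $t(D)$ be the minimum of $d(D,z)$ over $z\in\bigcup_v\Omega_v$, attained at some $z^0\in\Omega_{v^0}$. For $t(D)\geq A$, define
\[
g_D(y)=\max_{v\in V}\ \max_{z\in\Omega_v}\ \e^{-\varepsilon(d(D,z)-A)}\,p_v(y).
\]

We first show that $\sum_yg_D(y)\leq1$. Let $\delta_e$ be the contribution to $d(D,z^0)$ of the records with first component $e$, and put $F_0=\{e\mid\delta_e>2A\}$. Let $V_0$ consist of $v^0$ and the endpoints of the edges in $F_0$. Given $z\in\Omega_v$, put $F_1=\{e\notin F_0\mid z_e\neq z^0_e\}$.

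We have $d(D,z)\geq t(D)\geq\max\{A,2A|F_0|\}$. Each edge of $F_1$ contributes at least $2B-2A$ to $d(D,z)$. Hence
\[
d(D,z)-A\geq A|F_0|\qquad\text{and}\qquad d(D,z)-A\geq(2B-3A)|F_1|.
\]
The assumption on $\varepsilon$ now gives $\varepsilon(d(D,z)-A)\geq\varepsilon_\Gamma|F_1|+|F_0|\ln3$.

By (i), $F_0\cup F_1$ contains a path from $v$ to $v^0$. Its first vertex $v'$ in $V_0$ is reached using only edges of $F_1$, so $p_v\leq\e^{\varepsilon_\Gamma|F_1|}p_{v'}$. Therefore $g_D\leq3^{-|F_0|}\sum_{v'\in V_0}p_{v'}$, whose total mass is at most $3^{-|F_0|}(2|F_0|+1)\leq1$.

Define the mechanism by two rules.
\begin{itemize}
\item If $t(D)\leq A$, output $\bot$ with probability $\frac12\e^{-\varepsilon(A-t(D))}$, and otherwise sample from $p_{v^0}$.
\item If $t(D)\geq A$, output each $y$ with probability $\frac12g_D(y)$, and $\bot$ with the remaining probability.
\end{itemize}
At $t(D)=A$ we have $g_D\geq p_{v^0}$, and the mass bound forces equality. So the rules agree there. As $t$ changes by at most $1$ between neighbors, any two neighbors fall under a common rule.

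Under the first rule, neighbors have the same $z^0$, because distinct databases $D(z)$ are at distance at least $2B>2A+1$. The probability of $\bot$ is at most $1/2$ and changes by a factor of at most $\e^\varepsilon$. Under the second rule, each $g_D(y)$ changes by a factor of at most $\e^\varepsilon$, and the outputs other than $\bot$ have total probability at most $1/2$.

In both cases it remains to check the complementary probability. If $a\leq1/2$ and $a'\geq\e^{-\varepsilon}a$, then $1-a'\leq\e^\varepsilon(1-a)$, since $a(1+\e^{-\varepsilon})\leq1$. The mechanism is therefore unbounded $\varepsilon$-DP. On $D(z)$ with $z\in\Omega_v$ we have $t=0$, which gives the stated behavior.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Consider first $\G=\U$. Put $s_j=\lfloor\eta_j/\varepsilon\rfloor$ and $\zeta=\zeta_0/(3k)$. Choose an integer $A$ so large that $\e^{-\varepsilon A}\leq\zeta$ and that $\varepsilon_0=\varepsilon-(\ln3)/A$ satisfies $\eta_j<(s_j+1)\varepsilon_0$ for all $j$.

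For an integer $B$, put $\varepsilon_\Gamma=(2B-3A)\varepsilon_0$, and let $\Delta$ be the largest even integer not exceeding $\zeta\e^{\varepsilon_\Gamma}$. Then $h=\ln(\Delta/9)=2B\varepsilon_0-O(1)$ as $B\to\infty$. Fix $B$ so large that $2B>3A$, $\Delta\geq10$ and
\begin{equation}\label{eq:budgets}
2B\eta_j\leq(s_j+1)h-1\qquad\text{for all }j.
\end{equation}
None of these choices depends on $N$.

Put $c=(1+rkh/\zeta)^{-r}/(20k)$ and $m=\lfloor N^{1/k}\rfloor-1$. For large $N$ we have $\ln N\leq2k\ln m$. Let $\Gamma$ be the neighbor graph of the pointer granularity. Apply Theorem~\ref{th:transfer} with budgets $2B\eta_j$, results in $[m]^k$ and error $\zeta$. Take $q$ large enough for each of the finitely many choices of widths with $w_1\cdots w_r\leq c\ln N$.

Draw a uniform vertex $X$ of $\Gamma$ and a uniform $Z\in\Omega_X$. Set $D=D(Z)$ and $\sigma(D)=\pi_k(X)$. This is well defined because the sets $\Omega_v$ are disjoint by (i).

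For (a), extend each step of Proposition~\ref{prop:follow}, for each value of the earlier outputs, by Proposition~\ref{prop:extend}. Once a step outputs $\bot$, let all later steps output $\bot$. Every step is unbounded $\varepsilon$-DP on $\DX$. There are at most $(m+1)^k\leq N$ outputs, and the success probability is at least $1-2k\zeta\geq1-\zeta_0$.

For (b), we may assume that the result of the scheme lies in $[m]^k$. Changing one coordinate of $z$ changes $D(z)$ by $2B$ additions and removals. The scheme therefore induces a scheme on $[q]^E$ with budgets $2B\eta_j$. Theorem~\ref{th:transfer} turns it into a scheme on $\Gamma$ whose success probability is smaller by at most $\zeta$. By \eqref{eq:budgets} and Theorem~\ref{th:pointer}, the original success probability is at most $3\zeta\leq\zeta_0$.

For $\G=\B$, use the same construction with $\varepsilon/2$ and $\eta_j/2$ in place of $\varepsilon$ and $\eta_j$. The steps in (a) are unbounded $(\varepsilon/2)$-DP, hence bounded $\varepsilon$-DP. Changing one coordinate of $z$ takes $B$ replacements. So a scheme with bounded budgets $\eta_j$ induces one on $[q]^E$ with budgets $B\eta_j=2B(\eta_j/2)$, and the proof of (b) applies unchanged.
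\end{proof}

\end{document}
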